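\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{PAC-Bayes Is Minimax for Transduction with Few Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to combine confidence-rated classifiers on a known test set, when an adversary chooses the labels over time and one sampled label is seen per round.
For every finite ensemble, test set and sampling design, we determine the minimax regret up to a universal constant factor.
Up to such a factor, the achievable tradeoffs among ensemble members are exactly the chained PAC-Bayes bounds, and Gibbs classifiers attain them all.
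When every label is seen, our formula for the value reduces to the Bednorz--Lata{\l}a theorem on Bernoulli processes, which our proof does not use.
For binary ensembles, the option to abstain at a cost in $[\frac14,\frac12)$ simply truncates the chain.
\end{abstract}

\section{Introduction}

A predictor that sees its test examples in advance knows exactly where the classifiers of an ensemble $\cH$ disagree.
This knowledge can save labels \cite{BI91}, and PAC-Bayes analysis can use it through a prior that depends on the unlabeled data \cite{Cat07,AB07}.

Balsubramani and Freund \cite{BF15} joined this idea to minimax analysis.
They bound the error of a Gibbs classifier by PAC-Bayes, and then solve the game in which that bound is nature's only constraint.
The second step is optimal, but nothing is proved about what the first step loses.
They suggest using the full matrix of ensemble predictions, and mention generic chaining and online analysis as possible refinements.

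We put the sampling of labels inside the game, so that the whole procedure can be judged by minimax standards.
Their game is repeated for $m$ rounds, with no constraint on nature.
In each round the predictor chooses predictions $g\in[-1,1]^n$ for the $n$ test examples, and nature chooses expected labels $z\in[-1,1]^n$.
The predictor is scored on the whole test set, but sees the label of just one random example.
Its regret to $h\in\cH$ is the amount by which $h$ outscores it.

If every scored label were seen, the minimax regret would be a Rademacher average \cite{Cov65,CFH97}.
With few labels that answer can be wrong by a factor of order $m$.
So we ask which regret guarantees are possible for a given ensemble on a given test set, and whether any of them lie beyond the reach of PAC-Bayes.
Up to constants, none do. Our contributions are:
\begin{itemize}[leftmargin=*]
\item Showing that PAC-Bayes is complete for this game.
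For every strategy there is a prior whose chained PAC-Bayes bound is, for all $h$ at once, at most a constant times the strategy's worst-case regret to $h$.
\item Giving an explicit algorithm that attains the chained bound of any prior, up to a constant.
Together these results determine the value of the game, and extend the theorem of Bednorz and Lata{\l}a \cite{BL14} from full to partial observation of the labels.
\item Extending both directions to abstention, including one strategy that is minimax up to a constant for all abstention costs in $[\frac14,\frac12]$ simultaneously.
\end{itemize}

\section{Preliminaries}
\label{sec:setup}

We use the following definitions throughout.
\begin{enumerate}[leftmargin=2.4em]
\item {\bf Test set and ensemble:}
The test examples are indexed by $[n]$.
A classifier is identified with its vector of predictions, so the ensemble is a finite set $\cH\subset[-1,1]^n$.
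It is \emph{binary} if $\cH\subset\{-1,1\}^n$.
The \emph{Gibbs classifier} of a distribution $q$ on $\cH$ is $\E_{h\sim q}h$.

\item {\bf Design:}
Round $t\in[m]$ has a fixed, known distribution $r_t$ on $[n]$.
Put $\ip{x}{x'}_t=\sum_i r_{t,i}x_ix'_i$.
Let $\nu_i=\sum_t r_{t,i}$ be the expected number of labels seen for example $i$, and discard examples with $\nu_i=0$.
The main case is the \emph{uniform design}, where $r_{t,i}=1/n$ and $\nu_i=m/n$.

\item {\bf Disagreement at scale $u>0$:}
\[
d_u(h,w)=\sum_{i=1}^n \nu_i\min\Big\{\frac{(h_i-w_i)^2}{u^2},\,1\Big\}.
\]

\item {\bf Chained PAC-Bayes bound:}
For a prior $q_0$ on $\cH$, the best PAC-Bayes tradeoff for $h$ at scale $u$ is
\[
\Phi_u(h;q_0)=\min_q\big\{\E_{w\sim q}\,d_u(h,w)+\KL(q\|q_0)\big\}
=-\log\E_{w\sim q_0}e^{-d_u(h,w)}.
\]
It is nonincreasing in $u$ and at most $m\min\{4/u^2,1\}$. For $R\in(0,\infty]$ define
\[
\kappa_R(h;q_0)=\int_0^R\Phi_u(h;q_0)\,du,
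\qquad
K_R=\min_{q_0}\max_{h\in\cH}\kappa_R(h;q_0).
\]
We omit the subscript when $R=\infty$. Note that $\kappa_{sR}\le s\kappa_R$ for $s\ge1$.
\end{enumerate}
The notation $\asymp$ means equality up to universal constant factors.

\section{The Repeated Prediction Game}
\label{sec:game}

In round $t$ both players know the past observations $S_{<t}=((i_s,y_s))_{s<t}$, and both may randomize.
The predictor chooses $g_t\in[-1,1]^n$, and nature chooses $z_t\in[-1,1]^n$.
An index $i_t\sim r_t$ is then drawn independently, followed by a label $y_t\in\{-1,1\}$ with mean $z_{t,i_t}$.
The predictor sees only $(i_t,y_t)$. Its regret to $h$ is
\[
\Reg(h)=\sum_{t=1}^m\ip{h-g_t}{z_t}_t ,
\]
which is twice its cumulative excess error rate.
The \emph{profile} $\rho$ of a strategy and the \emph{value} $V$ of the game are
\[
\rho(h)=\sup_{\text{nature}}\E\,\Reg(h),
\qquad
V=\inf_{\text{predictor}}\ \sup_{\text{nature}}\ \E\max_{h\in\cH}\Reg(h).
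\]

\subsection{Solution up to Constants}

The main step is a strategy for nature.
It makes a secret classifier accurate while keeping each observed label a fair coin given the past.
The parameter $\beta$ below is zero until Section \ref{sec:abstain}.
Proofs of all numbered results are in the appendices.

\begin{lem}
\label{lem:nature}
Let $0\le\beta\le\frac12$ and $0<R<\infty$ with $\beta R\le1$, and let $\pi$ be a distribution on $\cH$.
Nature can draw $h\sim\pi$ and play $z_t=\beta h+(1-\beta)b_t$, with $b_t\in[-1,1]^n$ a function of $(h,S_{<t})$, in such a way that
\[
\E[b_t\mid S_{<t}]=0\ \text{ for all } t,
\qquad
\E\sum_t\ip{h}{b_t}_t\ \ge\ \frac{1}{1600}\,\E_{h\sim\pi}\,\kappa_R(h;\pi).
\]
\end{lem}

Nature chooses $b_t$ greedily.
It maximizes the correlation with $h$, minus a charge for what the label would reveal about an imaginary noisy observation of $h$ at each scale.
If the resulting correlation is small, the optimality condition splits $h$ into a predictable part, a part of small $\ell_1$ norm, and a part of small Gaussian width.
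The noisy observations then carry little information, and so $\kappa_R$ is small.

Combined with the algorithm of Section \ref{sec:alg}, this gives our main result.

\begin{thm}
\label{thm:main}
The following hold for every ensemble and every design.
\begin{enumerate}
\item For every strategy there is a prior $q_0$ with $\rho(h)\ge\kappa(h;q_0)/1600$ for all $h\in\cH$.
\item For every prior $q_0$ there is a strategy, playing only Gibbs classifiers, with $\rho(h)\le42\,\kappa(h;q_0)$ for all $h\in\cH$.
\item $K/1600\le V\le 51K$.
\end{enumerate}
\end{thm}

The value also has a geometric form. Let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussians.

\begin{thm}
\label{thm:geom}
Define
\[
\Lambda=\inf_{f:\cH\to\RR^n}\Big\{\max_{h\in\cH}\sum_i\nu_i|h_i-f_i(h)|+\E\max_{h\in\cH}\sum_i\sqrt{\nu_i}\,\gamma_if_i(h)\Big\}.
\]
Then $K/170\le\Lambda\le25K$, and hence $V\asymp\Lambda$.
\end{thm}

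\subsection{Discussion}

Suppose the examples are scored one at a time, and each label is revealed independently with probability $\epsilon$.\footnote{Add a dummy example $\star$ on which all classifiers predict $0$, let $r_t=\epsilon\delta_t+(1-\epsilon)\delta_\star$ for $t\in[n]$, and divide the regret by $\epsilon$.}
By Theorem \ref{thm:geom}, the minimax regret is of order
\begin{equation}
\label{eq:sparse}
\inf_{\cH\subset\cH_1+\cH_2}\Big\{\max_{x\in\cH_1}\sum_i|x_i|+\frac1{\sqrt\epsilon}\,\E\max_{x\in\cH_2}\sum_i\gamma_ix_i\Big\}.
\end{equation}
The classical label-efficient bound $O(\sqrt{n\log|\cH|/\epsilon})$ \cite{CLS05} concerns the worst ensemble of a given size, whereas \eqref{eq:sparse} is tight for every ensemble.

At $\epsilon=1$ the minimax regret equals the Rademacher average of $\cH$ \cite{Cov65,CFH97}.
That this average has the order \eqref{eq:sparse} is Talagrand's Bernoulli conjecture, proved in \cite{BL14}.
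Shorter proofs have appeared recently \cite{LZ26,BMM26}.
The closest work to ours is that of Liu and Zadik \cite{LZ26}, who build on \cite{Liu25,Zad26}.
They characterize Bernoulli processes by a rate-distortion integral, for every prescribed law of the index.
Our $\kappa$ is a weighted, pointwise form of their integral, and $d_u$ goes back to Talagrand \cite{Tal94}.

Those results concern Rademacher averages, so they do not give a lower bound on $V$ when labels are scarce.
For example, take the uniform design with $n=m^2$, and let $\cH$ contain all binary vectors with at most $m$ negative entries.
With independent fair signs $y_t$ we have $\E\max_h\sum_ty_th_{i_t}\ge m-1$.
Yet always predicting $+1$ shows that $V\le2$.
The Rademacher average lets $h$ fit the particular points that happen to be sampled.
It is the right quantity when only those points are scored \cite{RST11}.
In Lemma \ref{lem:nature}, by contrast, $h$ is independent of the sampled indices, and nature must act without knowing the future ones.

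Theorem \ref{thm:main} also describes how regret can be traded between classifiers.
Take the two constant classifiers $\pm1$, with prior masses $1-p$ and $p$, where $e^{-m}\le p\le\frac12$.
Their bounds have orders $p\sqrt m$ and $\sqrt{m\log(1/p)}$, in agreement with the known two-expert frontier \cite{Koo13}.
The theorem gives this frontier, up to constants, for every ensemble.

\section{A Chained PAC-Bayes Prediction Rule}
\label{sec:alg}

\subsection{The Algorithm and Its Analysis}

Fix a prior $q_0$ and a number $R\ge2$.
Let $u_k=2^{-k}R$ for $0\le k\le L$, where $u_L$ is smaller than every nonzero difference $|h_i-w_i|$ with $h,w\in\cH$.
Given $h$, draw $W_0,\dots,W_L$ independently from the posteriors that attain $\Phi_{u_k}(h;q_0)$:
\[
P_k(w\mid h)\propto q_0(w)\,e^{-d_{u_k}(h,w)}.
\]
Put $\lambda_k=3u_k$ and $D_0=W_0$.
For $k\ge1$, let $D_k$ be $W_k-W_{k-1}$ with each coordinate clipped to $[-\lambda_k,\lambda_k]$.
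The \emph{surrogate} of $h$ and its \emph{cost} on example $i$ are
\[
\tilde h=\sum_{k=0}^L\E[D_k\mid h],
\qquad
c_i(h)=\sum_{k=0}^Lu_k\,\E[\delta_{k,i}\mid h],
\qquad\text{where }\ 
\delta_{k,i}=\min\Big\{\frac{(h_i-W_{k,i})^2}{u_k^2},1\Big\}.
\]
Write $c^t(h)=\sum_ir_{t,i}c_i(h)$.
Let $U_0=W_0$, and $U_k=(W_{k-1},W_k)$ for $k\ge1$.
Let $Q_k^q$ be the law of $U_k$ when $h\sim q$.
Let $Q_k^\circ$ be its law when the $W$'s are instead drawn independently from $q_0$.

\medskip\noindent\textbf{Algorithm:}
In round $t$, play the Gibbs classifier $g_t$ of a posterior $q_t$ that maximizes the concave function
\begin{equation}
\label{eq:alg}
F_t(q)=\E_{h\sim q}\Big[\sum_{s<t}y_s\tilde h_{i_s}-13\sum_{s\le t}c^s(h)\Big]-\Psi(q),
\qquad
\Psi(q)=\sum_{k=0}^L\lambda_k\KL(Q^q_k\|Q^\circ_k).
\end{equation}

\noindent\textbf{Analysis:}
The cost term pays for the bias of the surrogate and for the variance of the clipped increments.
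What remains is the posterior variance $\sigma_t^2=\sum_ir_{t,i}\mathrm{Var}_{h\sim q_t}(h_i)\le1$.

\begin{thm}
\label{thm:alg}
Against every strategy of nature:
\begin{enumerate}
\item $\E\,\Reg(h)\le42\,\kappa_R(h;q_0)+\frac1R\,\E\sum_t\sigma_t^2$ for all $h\in\cH$.
If the algorithm is started afresh after one stopping time and halted at another, the same bound holds for the rounds played, conditionally on the past.
\item $\E\max_{h\in\cH}\big[\Reg(h)-51\,\kappa_R(h;q_0)\big]\le2m/R$.
\end{enumerate}
\end{thm}

\paragraph{Statistical Learning.}
Suppose the design is uniform and $z_t=z$ is fixed, so that the labeled examples are i.i.d.
The Gibbs classifier of $\frac1m\sum_tq_t$ then has expected error at most that of $h$ plus $21\kappa(h;q_0)/m+1/(2R)$, for every $h$.
Since $\Phi_u\le\E_{w\sim q}d_u(h,w)+\min\{\KL(q\|q_0),4m/u^2\}$, every posterior $q$ satisfies
\[
\frac{\kappa(h;q_0)}m\le\frac2n\,\E_{w\sim q}\sum_i|h_i-w_i|+4\sqrt{\frac{\KL(q\|q_0)}m}.
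\]
So the usual PAC-Bayes rate is a special case.

\subsection{Discussion}

A vote can do much better than a given Gibbs classifier \cite{BF15}.
Theorem \ref{thm:main} shows that once the posterior is chosen well, no method of aggregation improves the profile by more than a universal factor.
The prior here depends on the test set.
For priors chosen with no knowledge of the data, PAC-Bayes cannot even explain the learnability of thresholds \cite{LM20}.

The ingredients of the algorithm have precedents.
Chained PAC-Bayes upper bounds are due to Audibert and Bousquet \cite{AB07}.
Chained forecasters appear in \cite{CL99}, multilevel entropic regularizers in \cite{AA20}, and second-order corrections to the payoffs in \cite{SL14}.
Truncating the increments of a chain is the standard route to an $\ell_1$-plus-Gaussian decomposition \cite{Tal94,BL14,LZ26}.

\section{Extension to Abstention}
\label{sec:abstain}

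Now let $\cH$ be binary.
As in \cite{Cho70,BF15}, the predictor may abstain on example $i$ with a probability $p_{t,i}$ of its choice, at loss $\alpha$.
It still observes $(i_t,y_t)$.
An abstention earns correlation $\beta=1-2\alpha$, so the regret becomes
\[
\Reg_\alpha(h)=\sum_{t,i}r_{t,i}\big[h_iz_{t,i}-\beta p_{t,i}-(1-p_{t,i})g_{t,i}z_{t,i}\big].
\]
The profile is $\rho_\alpha(h)=\sup_{\text{nature}}\E\,\Reg_\alpha(h)$.

\subsection{Profiles in the Abstain Game}

Abstention removes exactly the scales above $1/\beta$ from the chain.

\begin{thm}
\label{thm:abstain}
Let $\frac14\le\alpha<\frac12$.
\begin{enumerate}
\item For every strategy there is a prior $q_0$ with $\rho_\alpha(h)\ge\kappa_{1/\beta}(h;q_0)/3200$ for all $h\in\cH$.
\item For every prior $q_0$ there is a strategy with $\rho_\alpha(h)\le84\,\kappa_{1/\beta}(h;q_0)$ for all $h\in\cH$.
\end{enumerate}
In particular, $\inf_{\text{predictor}}\max_h\rho_\alpha(h)\asymp K_{1/\beta}$.
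\end{thm}

The strategy turns a Gibbs prediction $g$ into a majority vote: it predicts $\sgn(g_i)$ with probability $|g_i|$ and otherwise abstains.
This conversion appears in \cite{NZ20}, and its abstention probability has the form used in \cite{BF15}.

\paragraph{Comparison with Worst-Case Ensembles.}
The uniform prior gives $K_{1/\beta}\le\min\{\log|\cH|/\beta,\,4\sqrt{m\log|\cH|}\}$.
Neu and Zhivotovskiy \cite{NZ20} proved that this rate is optimal for the worst ensemble of a given size, over the same range of costs.
Theorem \ref{thm:abstain} gives the optimal rate for each ensemble.

\subsection{One Strategy for All Costs}

Balsubramani and Freund stress that $\alpha$ is often unknown, and for that reason favor a rule that does not use it.
In the repeated game, not knowing $\alpha$ costs only a constant factor.

\begin{thm}
\label{thm:allcosts}
There is a single strategy with $\max_h\rho_\alpha(h)\le65000\,K_{1/(1-2\alpha)}$ for all $\alpha\in[\frac14,\frac12]$, where $1/0=\infty$.
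\end{thm}

\section{Conclusion}

In the repeated transductive game, choosing a strategy is equivalent, up to universal constants, to choosing a PAC-Bayes prior.
This holds for every ensemble and every rate of labeling, and for binary ensembles it survives abstention at costs in $[\frac14,\frac12)$.

Our lower bounds use nature's ability to react to the labels already revealed.
We do not claim them for a fixed label vector, where only the upper bounds are proved.
Abstention costs near zero are also not covered, and we have not optimized the constants.

\appendix

\section{Proofs}

We use three standard facts. The first is the change-of-measure inequality
\begin{equation}
\label{eq:dv}
\E_{P'}\varphi\le\KL(P'\|P)+\log\E_Pe^{\varphi}.
\end{equation}
The second concerns two laws on $\{-1,1\}$ with means $\mu$ and $\mu'$.
Their KL divergence is at most $(\mu-\mu')^2/(1-\mu'^2)$, and their affinity $\sum_y\sqrt{p(y)p'(y)}$ is at most $1-(\mu-\mu')^2/8$.
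The third is the I-MMSE identity \cite{GSV05}.
If $\theta$ is a finitely supported random vector, $\gamma$ is an independent standard Gaussian vector, and $O_s=s\theta+\gamma$, then
\begin{equation}
\label{eq:immse}
I(\theta;O_s)=\int_0^ss'\mmse(s')\,ds',
\qquad
\mmse(s)=\E\big|\theta-\E[\theta\mid O_s]\big|^2 .
\end{equation}

An \emph{array} is a family $x=(x_{t,i})$ indexed by rounds and examples.
Vectors are treated as arrays that do not depend on $t$.
With independent standard Gaussians $\gamma_{t,i}$, put
\[
\|x\|_1=\sum_{t,i}r_{t,i}|x_{t,i}|,\qquad
\|x\|^2=\sum_{t,i}r_{t,i}x_{t,i}^2,\qquad
X(x)=\sum_{t,i}\sqrt{r_{t,i}}\,\gamma_{t,i}x_{t,i}.
\]
Extend $d_u$ by $d_u(x,x')=\sum_{t,i}r_{t,i}\min\{(x_{t,i}-x'_{t,i})^2/u^2,1\}$.
Direct integration gives $\int_0^\infty d_u(x,0)\,du=2\|x\|_1$.

\subsection{Probes}

A \emph{probe} of an array $x$ at scale $u$ consists of $m$ independent quadruples $(j_t,\omega_t,\phi_t,\eta_t)$.
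Here $j_t\sim r_t$, $\omega_t\sim N(0,2)$ and $\phi_t\sim\mathrm{Unif}[0,2\pi]$ are independent.
Given these, $\eta_t\in\{-1,1\}$ has mean
\[
\tfrac12\cos(\omega_tx_{t,j_t}/u+\phi_t),
\]
a random Fourier feature \cite{RR07}.
Let $\Pi^u_x$ be the law of the probe.
These laws have densities with respect to a common measure that are continuous in $u$ and bounded away from $0$ and $\infty$.
When $h$ is random, $Y_u$ denotes a probe of $h$, drawn independently of everything else given $h$.

If two entries differ by $u\Delta$, the squared difference of the corresponding means has average
\[
\tfrac14\E[1-\cos(\omega\Delta)]=\tfrac14(1-e^{-\Delta^2}).
\]
Also $(1-e^{-1})\min\{\Delta^2,1\}\le1-e^{-\Delta^2}\le\min\{\Delta^2,1\}$, and $(1-e^{-1})/32>1/51$.
The second standard fact and independence over $t$ therefore give
\begin{equation}
\label{eq:probe}
\KL(\Pi^u_x\|\Pi^u_{x'})\le\tfrac13d_u(x,x'),
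\qquad
\int\sqrt{d\Pi^u_x\,d\Pi^u_{x'}}\le e^{-d_u(x,x')/51}.
\end{equation}

\begin{lem}
\label{lem:low}
If $h\sim\pi$, then $\E\,\Phi_u(h;\pi)\le51\,I(h;Y_u)$.
\end{lem}

\begin{proof}
We follow Haussler and Opper \cite{HO97}.
Let $p_h$ be the density of $\Pi^u_h$, and put $p=\E_{w\sim\pi}p_w$ and $\zeta=\E_{w\sim\pi}\sqrt{p_w}$.
Evaluating these functions at $Y_u$,
\[
-I(h;Y_u)=\E\log\frac{p}{\zeta\sqrt{p_h}}+\E\log\frac{\zeta}{\sqrt{p_h}}.
\]
By Jensen's inequality, the first term is at most $\log\int(\E_h\sqrt{p_h})\,p/\zeta=0$.
By Jensen's inequality given $h$, the second is at most $\E_h\log\E_w\int\sqrt{p_hp_w}$.
Now use \eqref{eq:probe} and $\E_we^{-d_u(h,w)/51}\le(\E_we^{-d_u(h,w)})^{1/51}$.
\end{proof}

\begin{lem}
\label{lem:up}
Let $h\sim\pi$.
Suppose that $w=a+e(w)+f(w)$ for every $w$ in the support of $\pi$, where $a,e(w),f(w)$ are arrays.
Suppose also that a real function $v$ satisfies $\E\max_w[X(f(w))-v(w)]\le0$, with the maximum taken over that support. Then
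\[
\int_0^\infty I(h;Y_u)\,du\le\tfrac43\,\E\|e(h)\|_1+\tfrac{10}3\,\E\,v(h).
\]
\end{lem}

\begin{proof}
Let $\theta_w=(\sqrt{r_{t,i}}f_{t,i}(w))_{t,i}$ and $O_s=s\theta_h+\gamma$, with $\gamma$ independent of $h$.
The first step is a penalized form of Zadik's area argument \cite{Zad26}; see also \cite{PZ26}. Define
\[
\psi(s)=\max_w\Big\{\gamma\cdot(\theta_w-\theta_h)-\frac s2|\theta_w-\theta_h|^2-v(w)\Big\}.
\]
Then $\E\psi(0)\le0$, and $\psi(s)\ge-v(h)$ for all $s$.
Up to terms not involving $w$, the expression in braces is $O_s\cdot\theta_w-\frac s2|\theta_w|^2-v(w)$.
So its maximizer $\hat w_s$, with ties broken in a fixed order, is a function of $O_s$.
The function $\psi$ is piecewise linear, with $\psi'(s)=-\frac12|\theta_{\hat w_s}-\theta_h|^2$ almost everywhere.
Since the posterior mean minimizes squared error,
\begin{equation}
\label{eq:area}
\int_0^\infty\mmse(s)\,ds\le\E\int_0^\infty|\theta_{\hat w_s}-\theta_h|^2ds\le2\,\E\,v(h).
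\end{equation}

Now fix $u$, and put $O=O_{1/u}$ and $x=a+\E[f(h)\mid O]$.
By the chain rule and \eqref{eq:probe},
\begin{align*}
I(h;Y_u)&\le I(h;O)+I(h;Y_u\mid O)\le I(h;O)+\E\,\KL(\Pi^u_h\|\Pi^u_x)\\
&\le I(h;O)+\tfrac23\,\E\,d_u(e(h),0)+\tfrac23\,u^{-2}\mmse(1/u).
\end{align*}
Substitute $s=1/u$.
By \eqref{eq:immse} and Tonelli's theorem, both $I(h;O_{1/u})$ and $u^{-2}\mmse(1/u)$ integrate over $u$ to $\int_0^\infty\mmse(s)\,ds$.
The claim follows from \eqref{eq:area}.
\end{proof}

\subsection{Nature's Strategy}

\begin{proof}[Proof of Lemma \ref{lem:nature}]
\emph{Construction.}
Suppose the rounds before $t$ have been defined, so the joint law of $(h,S_{<t})$ is fixed.
For a real function $b$ of $(h,S_{<t})$, write
\[
b^u=\E[b\mid S_{<t},Y_u].
\]
Let $\mathcal B$ be the set of such functions with $|b|\le1$ and $\E[b\mid S_{<t}]=0$.
It is a compact convex set in finite dimensions.
For each $i$, let $b_{t,i}$ maximize over $\mathcal B$ the concave quadratic
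\[
J(b)=\E[h_ib]-\frac12\int_0^R\E(b^u)^2\,du .
\]
This defines round $t$, and by induction the whole strategy.
Let $S$ be the full sequence of observations.
The variables $S$ and $Y_u$ are independent given $h$.
Let $B^u$ be the array $(b^u_{t,i})$, and put
\[
G=\E\sum_t\ip{h}{b_t}_t,\qquad \Omega=\int_0^R\E\|B^u\|^2du .
\]

\emph{Step 1: consequences of optimality.}
Fix $t$ and $i$, and write $b=b_{t,i}$. Define
\[
a_{t,i}=\E[h_i\mid S_{<t}],\qquad
f_{t,i}=\int_0^R\E[b^u\mid h,S_{<t}]\,du,\qquad
e_{t,i}=h_i-a_{t,i}-f_{t,i}.
\]
Both $f_{t,i}$ and $e_{t,i}$ have mean zero given $S_{<t}$.
For $b'\in\mathcal B$, the derivative of $J$ at $b$ in the direction $b'-b$ is
\[
\E[(h_i-f_{t,i})(b'-b)]=\E[e_{t,i}(b'-b)],
\]
and it is nonpositive.
Taking $b'=\frac12(\sgn e_{t,i}-\E[\sgn e_{t,i}\mid S_{<t}])\in\mathcal B$ gives
\[
\tfrac12\E|e_{t,i}|\le\E[e_{t,i}b]=\E[h_ib]-\int_0^R\E(b^u)^2du .
\]
Summing with weights $r_{t,i}$,
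\begin{equation}
\label{eq:opt}
\tfrac12\,\E\|e\|_1+\Omega\le G.
\end{equation}

Next let $\xi=\xi_{t,i}=\beta(h_i-a_{t,i})$, which lies in $\mathcal B$ because $\beta\le\frac12$.
Since $\beta R\le1$,
\[
\int_0^R\E(\xi^u)^2du\le R\,\E\xi^2\le\E[h_i\xi].
\]
Hence $\frac12\int_0^R\E(\xi^u)^2du\le J(\xi)\le J(b)\le\E[h_ib]$. Summing again,
\begin{equation}
\label{eq:opt2}
\sum_{t,i}r_{t,i}\int_0^R\E(\xi^u_{t,i})^2du\le2G.
\end{equation}

\emph{Step 2: the observations reveal little about the probes.}
The index $i_t$ is independent of $(h,S_{<t},Y_u)$.
On the event $i_t=i$, the label $y_t$ has mean $\beta a_{t,i}\in[-\frac12,\frac12]$ given $S_{<t}$.
Given $(S_{<t},Y_u)$, its mean is $\beta a_{t,i}+\xi^u_{t,i}+(1-\beta)b^u_{t,i}$.
The chain rule and the second standard fact give
\[
I(S;Y_u)\le\frac83\sum_{t,i}r_{t,i}\,\E\big[(\xi^u_{t,i})^2+(b^u_{t,i})^2\big].
\]
By \eqref{eq:opt2},
\begin{equation}
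\label{eq:leak}
\int_0^RI(S;Y_u)\,du\le\tfrac{16}3G+\tfrac83\Omega .
\end{equation}

\emph{Step 3: given the observations, the probes reveal little about $h$.}
Let $N=\int_0^RI(h;Y_u\mid S)\,du$, which is at most $R\log|\cH|$ and so is finite.
Condition on a value of $S$.
Then $a$ is a fixed array, $e$ and $f$ are functions of $h$, and $B^u$ is a function of $Y_u$.
By conditional independence,
\[
h=a+e(h)+f(h),\qquad f(h)=\int_0^R\E_{\Pi^u_h}B^u\,du .
\]
Let $\bar\Pi^u$ be the law of $Y_u$ given $S$. Put $\chi=20/3$ and
\[
v(h)=\int_0^R\Big[\frac\chi2\,\E_{\Pi^u_h}\|B^u\|^2+\frac1\chi\KL(\Pi^u_h\|\bar\Pi^u)\Big]du .
\]
Applying \eqref{eq:dv} at each scale shows that, for every $h$,
\[
X(f(h))-v(h)\le\frac1\chi\int_0^R\log\E_{\bar\Pi^u}\exp\Big(\chi X(B^u)-\frac{\chi^2}2\|B^u\|^2\Big)du .
\]
The right side does not depend on $h$.
The exponential has mean one over $\gamma$, so by Jensen's inequality the right side has nonpositive mean.
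Thus Lemma \ref{lem:up} applies to the law of $h$ given $S$.
Averaging its conclusion over $S$,
\[
N\le\tfrac43\,\E\|e\|_1+\tfrac{10}3\Big(\frac\chi2\Omega+\frac N\chi\Big)
=\tfrac43\,\E\|e\|_1+\tfrac{100}9\Omega+\tfrac12N .
\]
Therefore $N\le\frac83\E\|e\|_1+\frac{200}9\Omega$.

\emph{Conclusion.}
Conditional independence gives $I(h;Y_u)=I(S;Y_u)+I(h;Y_u\mid S)$.
By \eqref{eq:leak}, Step 3 and \eqref{eq:opt},
\[
\int_0^RI(h;Y_u)\,du\le\tfrac{16}3G+\tfrac83\E\|e\|_1+\tfrac{224}9\Omega\le\tfrac{272}9G .
\]
Lemma \ref{lem:low} finishes the proof, since $51\cdot272/9<1600$.
\end{proof}

\subsection{The Predictor's Strategy}

In the notation of Section \ref{sec:alg}, let $C(h)=\sum_i\nu_ic_i(h)$ and $A(h)=\sum_ku_k\KL(P_k(\cdot\mid h)\|q_0)$.
Write $Q^h_k$ and $\Psi(h)$ for $Q^q_k$ and $\Psi(q)$ when $q$ is the point mass at $h$.

\begin{lem}
\label{lem:chain}
For all $h\in\cH$, $i\in[n]$ and $a\in[-1,1]$,
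\begin{gather}
C(h)+A(h)\le2\kappa_R(h;q_0),\qquad\Psi(h)\le\tfrac92A(h),\label{eq:budget}\\
|h_i-\tilde h_i|\le8c_i(h),\label{eq:bias}\\
\E\Big[\frac{(D_{0,i}-a)^2}{\lambda_0}+\sum_{k\ge1}\frac{D_{k,i}^2}{\lambda_k}\,\Big|\,h\Big]\le\tfrac92c_i(h)+\frac{(h_i-a)^2}R.\label{eq:var}
\end{gather}
\end{lem}

\begin{proof}
We have $C+A=\sum_ku_k\Phi_{u_k}$ and $u_k\Phi_{u_k}\le2\int_{u_k/2}^{u_k}\Phi_u\,du$.
In $\Psi(h)$, the divergence of $P_k(\cdot\mid h)$ has coefficient at most $3u_k+\frac32u_k$.
This proves \eqref{eq:budget}.

Let $\tau$ be the first $k$ with $|h_i-W_{k,i}|>u_k$.
Since $u_0\ge2$, we have $\tau\ge1$.
No increment before $\tau$ is clipped, because $u_{k-1}+u_k=\lambda_k$.
If $\tau$ does not exist, then $\sum_kD_{k,i}=W_{L,i}=h_i$ by the choice of $L$. Otherwise
\[
\Big|h_i-\sum_kD_{k,i}\Big|\le u_{\tau-1}+\sum_{k\ge\tau}\lambda_k\le8u_\tau=8u_\tau\delta_{\tau,i}.
\]
Taking expectations gives \eqref{eq:bias}.

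For $k\ge1$ we have $D_{k,i}^2\le9u_k^2(\delta_{k,i}+\delta_{k-1,i})$.
This follows from the clipping if either $\delta$ equals one, and from the Cauchy--Schwarz inequality otherwise.
Also $(D_{0,i}-a)^2\le2R^2\delta_{0,i}+2(h_i-a)^2$.
After dividing by the $\lambda_k$ and summing, each $u_k\delta_{k,i}$ has coefficient at most $\frac92$.
This proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $\E_t$ be expectation given everything before $(i_t,y_t)$ is drawn.
Put $\ell_t(h)=y_t\tilde h_{i_t}$.
By \eqref{eq:bias},
\begin{equation}
\label{eq:mean}
|\E_t\ell_t(h)-\ip{h}{z_t}_t|\le8c^t(h).
\end{equation}
Define the potential
\[
M_t=\max_q\Big\{\E_q\sum_{s\le t}(\ell_s-13c^s)-\Psi(q)\Big\}.
\]
Then $M_0\le0$, $M_t=\max_q\{F_t(q)+\E_q\ell_t\}$, and $F_t(q_t)\le M_{t-1}-13\,\E_{q_t}c^t$.

Each $Q^q_k$ is linear in $q$ and has the same support as $Q^\circ_k$.
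So $\Psi$ is differentiable on the simplex, with Bregman divergence $\sum_k\lambda_k\KL(Q^q_k\|Q^{q'}_k)$.
Optimality of $q_t$ gives
\[
F_t(q)\le F_t(q_t)-\sum_k\lambda_k\KL(Q^q_k\|Q^{q_t}_k).
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, inequality \eqref{eq:dv} implies
\[
\E_{P'}\varphi-\E_P\varphi\le\lambda\KL(P'\|P)+\E_P\varphi^2/\lambda
\qquad\text{whenever }|\varphi|\le\lambda.
\]
Apply this with $P'=Q^q_k$, $P=Q^{q_t}_k$ and $\lambda=\lambda_k$.
Take $\varphi=y_tD_{k,i_t}$ for $k\ge1$, and $\varphi=y_t(D_{0,i_t}-g_{t,i_t})$ for $k=0$.
The left sides sum to $\E_q\ell_t-\E_{q_t}\ell_t$.
The divergences cancel against those in the bound on $F_t(q)$, and \eqref{eq:var} yields
\[
M_t-M_{t-1}\le\E_{h\sim q_t}\Big[\ell_t(h)-13c^t(h)+\tfrac92c_{i_t}(h)+\frac{(h_{i_t}-g_{t,i_t})^2}R\Big].
\]
By \eqref{eq:mean} and $8+\frac92\le13$,
\begin{equation}
\label{eq:drift}
\E_t[M_t-M_{t-1}]\le\ip{g_t}{z_t}_t+\sigma_t^2/R .
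\end{equation}
On the other hand, a point mass at $h$ in the definition of $M_t$ gives
\begin{equation}
\label{eq:comp}
\sum_{s\le t}\ell_s(h)\le M_t+13C(h)+\tfrac92A(h).
\end{equation}
Combining \eqref{eq:mean}, \eqref{eq:drift} and \eqref{eq:comp},
\[
\E\,\Reg(h)\le21C(h)+\tfrac92A(h)+\frac1R\,\E\sum_t\sigma_t^2.
\]
With \eqref{eq:budget} this is the bound in part 1.
For a run between stopping times, restrict all sums over rounds, including those in \eqref{eq:alg}, to the rounds played.
The costs $c^t(h)$ still sum to at most $C(h)$, and optional stopping gives the same bound.

For part 2, fix $k$ and a value of $U_k$, and put $\varphi_t=y_tD_{k,i_t}/\lambda_k\in[-1,1]$.
Since $\E_te^{-\varphi_t}\le\exp(-\E_t\varphi_t+\E_t\varphi_t^2)$, the variable
\[
\exp\sum_t\big(\E_t\varphi_t-\varphi_t-\E_t\varphi_t^2\big)
\]
has mean at most one.
Let $Z_k$ be its average over $U_k\sim Q^\circ_k$, so that $\E\log Z_k\le0$.
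Apply \eqref{eq:dv} with $P'=Q^h_k$ and $P=Q^\circ_k$, multiply by $\lambda_k$, and sum over $k$.
By \eqref{eq:var} with $a=0$, for all $h$ simultaneously,
\[
\sum_t\big(\E_t\ell_t(h)-\ell_t(h)\big)\le\tfrac92C(h)+\tfrac92A(h)+\frac mR+\sum_k\lambda_k\log Z_k .
\]
Together with \eqref{eq:mean} and \eqref{eq:comp}, this gives
\[
\Reg(h)-\tfrac{51}2C(h)-9A(h)\le M_m-\sum_t\ip{g_t}{z_t}_t+\frac mR+\sum_k\lambda_k\log Z_k .
\]
The right side does not depend on $h$, and by \eqref{eq:drift} its mean is at most $2m/R$.
Now use \eqref{eq:budget}.
\end{proof}

\subsection{The Profiles and the Value}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a strategy and a distribution $\pi$, and let nature use Lemma \ref{lem:nature} with $\beta=0$.
Given $S_{<t}$, the prediction $g_t$ is independent of $z_t$, which has mean zero.
So $\E\ip{g_t}{z_t}_t=0$.
Conditionally on its draw of $h$, nature is playing a legal strategy, and hence
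\[
\E_{h\sim\pi}\,\rho(h)\ge\E\,\Reg(h)\ge\E_{h\sim\pi}\,\kappa_R(h;\pi)/1600 .
\]
Let $R\to\infty$ and apply Proposition \ref{prop:minimax} to obtain part 1.

Theorem \ref{thm:alg} gives part 2 up to an additive $m/R$.
There are finitely many observation histories, so the deterministic strategies that play Gibbs classifiers form a compact set.
Each $\rho(h)$ is continuous on this set.
A subsequential limit as $R\to\infty$ therefore removes the additive term.

The lower bound in part 3 follows from part 1, since $\E\max_h\Reg(h)\ge\max_h\E\,\Reg(h)$.
For the upper bound, use the second part of Theorem \ref{thm:alg} with a prior attaining $K$, and let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geom}]
On vectors, the process $X(x)$ has the same law as $\sum_i\sqrt{\nu_i}\gamma_ix_i$.
Given $f$, apply Lemmas \ref{lem:low} and \ref{lem:up} with $a=0$, $e(h)=h-f(h)$, and the constant $v=\E\max_hX(f(h))\ge0$.
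For every $\pi$ this gives
\[
\E_{h\sim\pi}\,\kappa(h;\pi)\le170\big(\max_h\|e(h)\|_1+v\big).
\]
Proposition \ref{prop:minimax} now yields $K\le170\Lambda$.

Conversely, take a prior attaining $K$ and let $f(h)=\tilde h$.
By Lemma \ref{lem:chain}, $\|h-\tilde h\|_1\le8C(h)\le16K$.
By \eqref{eq:dv},
\[
X(\E[D_k\mid h])\le\frac{\E[\|D_k\|^2\mid h]}{2\lambda_k}+\lambda_k\KL(Q^h_k\|Q^\circ_k)
+\lambda_k\log\E_{Q^\circ_k}\exp\Big(\frac{X(D_k)}{\lambda_k}-\frac{\|D_k\|^2}{2\lambda_k^2}\Big).
\]
The last term does not depend on $h$ and has nonpositive mean.
By Lemma \ref{lem:chain}, the other two terms sum over $k$ to at most $\frac92(C(h)+A(h))+m/R\le9K+m/R$.
So $\Lambda\le25K+m/R$ for every $R\ge2$.
\end{proof}

\section{Results for the Abstain Game}

For a binary ensemble, $\mathrm{Var}_{h\sim q_t}(h_i)=1-g_{t,i}^2\le2(1-|g_{t,i}|)$.
The converted prediction of Section \ref{sec:abstain} earns $g_{t,i}z_{t,i}+\beta(1-|g_{t,i}|)$.
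Its regret is therefore related to that of the underlying Gibbs classifiers by
\begin{equation}
\label{eq:convert}
\Reg_\alpha(h)\le\Reg(h)-\frac\beta2\sum_t\sigma_t^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:abstain}]
For part 1, use Lemma \ref{lem:nature} with $R=1/\beta$.
Every coordinate of $\E[z_t\mid S_{<t}]$ lies in $[-\beta,\beta]$.
So the predictor's expected total payoff is at most $\beta m$, however it abstains.
Since $h$ is binary, its expected total payoff is $\beta m+(1-\beta)\E\sum_t\ip{h}{b_t}_t$.
Thus $\E_\pi\rho_\alpha(h)\ge\E_\pi\kappa_{1/\beta}(h;\pi)/3200$ for all $\pi$, and Proposition \ref{prop:minimax} applies.

For part 2, run the algorithm with $R=2/\beta$ and convert its predictions.
The variance terms in Theorem \ref{thm:alg} and \eqref{eq:convert} cancel, leaving $42\kappa_{2/\beta}\le84\kappa_{1/\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:allcosts}]
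We may assume $|\cH|\ge2$.
For $u\le2$, the restriction of $d_u$ to $\cH$ is the weighted Hamming metric $d(h,w)=\sum_{i:h_i\ne w_i}\nu_i$.
For $x,y\ge0$ we have $e^{-x}+e^{-y}\le1+e^{-x-y}$.
With the triangle inequality, this gives for every prior
\[
e^{-\Phi_2(h;q_0)}+e^{-\Phi_2(w;q_0)}\le1+e^{-d(h,w)}.
\]
Since $\kappa_2=2\Phi_2$, it follows that $K_2\ge1-e^{-d(h,w)}\ge\frac12\min\{d(h,w),1\}$ for all $h,w$.
In particular $K_2>0$, and
\[
\sigma_t^2=2\,\E_{h,w\sim q_t}\,r_t(\{i:h_i\ne w_i\})\le4K_2 .
\]

The function $R\mapsto K_R$ is continuous and nondecreasing.
Let $\bar R=\max\{2,m/K_2\}$.
For $j\ge0$, let $R_j$ be the largest $R\in[2,\bar R]$ with $K_R\le2^jK_2$.
In epoch $j$, restart the algorithm with $R=R_j$ and a prior attaining $K_{R_j}$, and convert its predictions.
End the epoch once its sum of $\sigma_t^2$ reaches $2^jK_2R_j$.
This strategy does not depend on $\alpha$.

Given that epoch $j$ starts, Theorem \ref{thm:alg} bounds its expected contribution to $\Reg(h)$ by
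\[
42\cdot2^jK_2+\frac{2^jK_2R_j+4K_2}{R_j}\le45\cdot2^jK_2 .
\]
Let $j^*$ be the epoch containing round $m$.
By \eqref{eq:convert}, $\E\,\Reg_\alpha(h)\le\E\,\Gamma$, where
\[
\Gamma=90\cdot2^{j^*}K_2-\frac\beta2\sum_t\sigma_t^2 .
\]
We bound $\Gamma$ on every path.
If $j^*=0$, then $\Gamma\le90K_2\le90K_{1/\beta}$.
Otherwise put $R'=R_{j^*-1}$.
Epoch $j^*-1$ reached its threshold in fewer than $m$ rounds, so $R'<\bar R$.
By continuity, $K_{R'}=2^{j^*-1}K_2$, and hence
\[
\Gamma\le(180-\beta R'/2)\,K_{R'}.
\]
If $\beta R'\ge360$, this is nonpositive.
Otherwise $K_{R'}\le360K_{1/\beta}$, and $\Gamma\le64800\,K_{1/\beta}$.
\end{proof}

\section{Application of the Minimax Theorem}

\begin{prop}
\label{prop:minimax}
Let $R\in(0,\infty]$, and let $\varphi:\cH\to\RR$ satisfy $\E_{h\sim\pi}\kappa_R(h;\pi)\le\E_{h\sim\pi}\varphi(h)$ for every distribution $\pi$ on $\cH$.
Then some prior $q_0$ satisfies $\kappa_R(h;q_0)\le\varphi(h)$ for all $h\in\cH$.
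\end{prop}

\begin{proof}
Each $\Phi_u(h;q_0)$ is the negative logarithm of a positive linear function of $q_0$, and is at most $m\min\{4/u^2,1\}$.
So $\kappa_R(h;\cdot)$ is convex, and it is continuous on the simplex by dominated convergence.
The function $\E_{h\sim\pi}[\kappa_R(h;q_0)-\varphi(h)]$ is also linear in $\pi$.
The minimax theorem for continuous convex-concave functions on compact convex sets gives
\[
\min_{q_0}\max_h\big[\kappa_R(h;q_0)-\varphi(h)\big]
=\max_\pi\min_{q_0}\E_{h\sim\pi}\big[\kappa_R(h;q_0)-\varphi(h)\big].
\]
The choice $q_0=\pi$ shows that the right side is nonpositive.
\end{proof}

\end{document}
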